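# SPURIOUS EQUILIBRIA OF THE DISCRETIZED DRIFT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider stationary scalar diffusions with bounded Lipschitz coefficients and noise bounded away from zero, and compare the sign changes of the drift with those of the mean increment over an independent sampling interval of finite mean. A single sign change is preserved for all these diffusions if and only if the interval has increasing failure rate, as every fixed lag does. The number of sign changes never increases if and only if the interval is exponential. When the first (resp. second) condition fails, a drift with one zero (resp. three zeros) can produce arbitrarily many sign changes.

**Keywords:** drift, discrete sampling, total positivity, failure rate, kernel estimate.

## 1. Introduction

Let $(X_t)$ be a stationary solution, with density $f$, of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\ge 0,$$

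where $(W_t)$ is a standard Brownian motion. The zeros of $b$ are the equilibria of the system without noise. A natural use of a drift estimate is to count them, for instance to decide between one stable state and two.

Pham [15] estimated $b$ by regression on observations a time $\Delta$ apart. Arfi and Lecoutre [1] studied the almost sure convergence of a kernel estimate whose target, for fixed $\Delta$, is the discretized drift

$$b_\Delta(x)=E(X_{t+\Delta}-X_t\mid X_t=x),$$

and they reach $b$ by letting $\Delta\to0$. Lade [14] and Honisch and Friedrich [8] computed and corrected the difference between $b_\Delta/\Delta$ and $b$. Gobet *et al.* [7], and Chorowski and Trabs [5] for random sampling times, estimated $b$ instead from an eigenpair of the transition operator.

We ask whether $b_\Delta$ can show more equilibria than $b$ has. We have not found this question in the literature.

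It is best understood by allowing a random sampling interval $\tau$, with survival function $\bar F(t)=P(\tau>t)$. Writing $E_x$ for the expectation given $X_0=x$, we have

$$b_\tau(x)=E_x(X_\tau-x)=\int_0^\infty \bar F(t)\,E_xb(X_t)\,dt. \tag{1.1}$$

Given observations $Z_0,\dots,Z_n$ of the process, separated by independent copies of $\tau$, the kernel estimate is

$$b_{\tau,n}(x)=\frac{\sum_{i=0}^{n-1}K\left(\frac{Z_i-x}{h}\right)(Z_{i+1}-Z_i)}{\sum_{i=0}^{n-1}K\left(\frac{Z_i-x}{h}\right)}. \tag{1.2}$$

Two classical results suggest a negative answer. By the total positivity of transition densities (Karlin and McGregor [11], Karlin [10]), each function $x\mapsto E_xb(X_t)$ has at most as many sign changes as $b$. For exponential $\tau$ the same is true of $b_\tau$, because (1.1) is then given by a Sturm–Liouville Green function (Gantmacher and Krein [6]). But a bound on sign changes need not survive integration in $t$, so neither result covers a fixed lag.

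We show that, under the assumptions below, a fixed lag never turns one equilibrium into several, but can turn three into arbitrarily many, even when $\sigma=1$. We also find all the sampling laws for which either phenomenon is excluded. The positive part rests on an inequality for the occupation density up to time $\tau$ (lemma 3), which we derive from Kent's theorem on hitting times [12].

## 2. Main results

Our assumptions are the following.

**H1.** The functions $b$ and $\sigma$ are bounded and Lipschitz on $\mathbb R$, and $\inf\sigma>0$.

**H2.** The speed density $m(x)=2\sigma^{-2}(x)\exp\left(\int_0^x 2b/\sigma^2\right)$ is integrable, so that $f=m/\int m$.

**H3.** The variable $\tau$ is strictly positive, has a finite mean, and is independent of the diffusion.

The number of sign changes $S(g)$ of a function $g$ is the supremum of the $N$ for which there are $x_0<\dots<x_N$ with $g(x_{i-1})g(x_i)<0$ for all $i$.

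Let $\mathcal C$ be the class of nonincreasing functions $A:[0,\infty)\to[0,\infty)$ such that

$$A(s)A(s'+a)\le A(s')A(s+a)\qquad\text{for } 0\le s\le s',\ a\ge0. \tag{2.1}$$

The variable $\tau$ has *increasing failure rate* (IFR) if $\bar F\in\mathcal C$, that is, if $\bar F$ is log-concave.

**Remarks**

A) Under H1 and H2, $b$ takes positive values on every half-line $(-\infty,x)$ and negative values on every half-line $(x,\infty)$. Otherwise $m$ would be bounded below on one of them. Hence $S(b)$ is odd or infinite.

B) Constant, uniform and exponential intervals are IFR. A law with two or more atoms is not. This includes a regular grid from which observations are deleted independently at random.

C) The Gaussian assumption made on the innovations in [1] is not needed here.

**Theorem 1.**

*Assume H1 to H3, with $\tau$ IFR; in particular $\tau$ may be any constant $\Delta>0$. If $S(b)=1$, then $b_\tau$ has exactly one zero $x_\tau$. It is positive to the left of $x_\tau$ and negative to the right.*

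**Theorem 2.**

*Let $\tau$ satisfy H3 and not be IFR. For every $N$ there are $C^\infty$ functions $b,\sigma$ satisfying H1 and H2 such that $b$ has exactly one zero, which is simple, and $S(b_\tau)\ge N$.*

**Theorem 3.**

*Let $\tau$ satisfy H3.*

*(i) If $\tau$ is exponential, then $S(b_\tau)\le S(b)$ under H1 and H2.*

*(ii) If $\tau$ is not exponential, then for every $N$ there is a $C^\infty$ function $b$, satisfying H1 and H2 with $\sigma=1$, such that $b$ has exactly three zeros, all simple, and $S(b_\tau)\ge N$.*

Part (i) is the classical case recalled above. The supremum of $S(b_\tau)$ over the diffusions satisfying H1 and H2 is therefore as follows.

| Law of $\tau$ | when $S(b)=1$ | when $S(b)=3$ |
|---|---|---|
| exponential | $1$ | at most $3$ |
| IFR, not exponential (e.g. $\tau=\Delta$) | $1$ | $\infty$ |
| not IFR | $\infty$ | $\infty$ |

One always has $|b_\Delta|\le\Delta\|b\|_\infty$. If $\sigma$ is allowed to vary, the spurious oscillations can reach an explicit fraction of this bound.

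**Theorem 4.**

*Let $\Delta>0$ and let $N\ge2$ be even. There are $C^\infty$ functions $b,\sigma$ satisfying H1 and H2 such that $b$ has exactly three zeros, all simple, and $b_\Delta$ alternates in sign at points $x_0<\dots<x_N$ with*

$$|b_\Delta(x_i)|\ge\frac{\Delta\|b\|_\infty}{7N},\qquad 0\le i\le N.$$

**Corollary**

*In (1.2), let $K$ be the standard normal density and let $h>0$ be fixed.*

*(i) Under the assumptions of theorem 1, for every $h$ and every finite grid, $b_{\tau,n}$ almost surely has at most one sign change on the grid for all large $n$.*

*(ii) For the diffusions of theorems 2, 3(ii) and 4, there is a finite grid on which, for every sufficiently small $h$, $b_{\tau,n}$ almost surely has at least $N$ sign changes for all large $n$.*

**Remark**

At a fixed lag, $S(b_\Delta)>1$ proves that $b$ has at least three sign changes, and no lower bound on $S(b_\Delta)$ proves more.

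The examples depend on $N$ and on the law of $\tau$, and their drift is small compared with the noise. In theorem 2, $\sigma$ is not constant. We do not know exactly which laws preserve a single sign change when $\sigma$ is required to be constant.

## 3. Preliminary results

Assume H1 to H3. Since $b$ and $\sigma$ are bounded, $E_xX_t-x=\int_0^tE_xb(X_s)\,ds$, and (1.1) follows by Fubini's theorem. The function $b_\tau$ is bounded and continuous. The function $\sigma^2m/2$ and its derivative $bm$ are both integrable, so $\int bm=0$, and by stationarity

$$\int b_\tau f=E\tau\int bf=0. \tag{3.1}$$

We use the following standard facts (see [3, ch. II] and [9, ch. 4]). The diffusion is recurrent. Its transition density $p(t,x,y)$ with respect to $m(y)dy$ is positive, continuous, and symmetric in $(x,y)$. The function $t\mapsto p(t,y,y)$ is nonincreasing and integrable at $0$. Let $\pi_{xy}(dt)=p(t,x,y)dt$, and let $\nu_{xy}$ be the law of the hitting time of $y$ from $x$. Then

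$$\pi_{xz}=\nu_{xy}*\pi_{yz}\qquad\text{for } y \text{ in the closed interval with endpoints } x,z. \tag{3.2}$$

We also use the theorem of Kent [12] that $\nu_{xy}$ belongs to the Bondesson class. This means that

$$\int e^{-\lambda t}\nu_{xy}(dt)=\exp\left\{-\lambda t_0-\int_0^\infty(1-e^{-\lambda t})\,\ell(t)\,dt\right\}, \tag{3.3}$$

where $t_0\ge0$, $\int_0^\infty\min(1,t)\,\ell(t)dt<\infty$, and $\ell$ is completely monotone, hence nonincreasing.

For a measure $\nu$ on $[0,\infty)$, write $\nu\star A(s)=\int A(s+t)\,\nu(dt)$, so that $(\nu*\nu')\star A=\nu\star(\nu'\star A)$. Define

$$A_{xy}=\pi_{xy}\star\bar F,\qquad G(x,y)=A_{xy}(0).$$

The kernel $G$ is symmetric and positive. It is finite, because

$$G(x,y)\le G(y,y)\le\int_0^1p(t,y,y)\,dt+p(1,y,y)E\tau.$$

By (1.1),

$$b_\tau(x)=\int G(x,y)\,b(y)\,m(y)\,dy. \tag{3.4}$$

The class $\mathcal C$ is closed under finite pointwise limits and under the shifts $A\mapsto A(\cdot+t_0)$. The first lemma is a form of the theorem of Barlow, Marshall and Proschan [2] that the IFR property is preserved by convolution. We give a direct proof.

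**Lemma 1.**

*Let $A\in\mathcal C$ and $\nu=\gamma\delta_0+g(t)dt$, with $\gamma\ge0$ and $g$ nonnegative and nonincreasing. If $\nu\star A(0)<\infty$, then $\nu\star A\in\mathcal C$.*

**Proof:**

By monotone convergence we may suppose that $g$ is bounded with compact support. Then $g=\int 1_{[0,l)}\,\mu(dl)$ almost everywhere, for a finite positive measure $\mu$ with compact support.

The function $B=\nu\star A$ is nonincreasing. Fix $s\le s'$ and $a\ge0$. If $B(s)=0$, then (2.1) for $B$ is trivial. Otherwise set

$$c=B(s+a)/B(s),\qquad u(r)=cA(r)-A(r+a),\qquad v=\nu\star u.$$

Then $v(s)=0$, and we must show that $v(s')\ge0$.

Where $A=0$ we have $u=0$. Where $A>0$ we have

$$-u(r)=A(r)\left(\frac{A(r+a)}{A(r)}-c\right),$$

and both factors are nonincreasing. So $J=\{u<0\}$ is an initial interval of $[0,\infty)$, possibly empty, and $u(r')\ge u(r)$ whenever $r\in J$ and $r'\ge r$.

If $s'\notin J$, then $u\ge0$ on $[s',\infty)$, and so $v(s')\ge0$. If $s'\in J$, then $[s,s']\subset J$ and

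$$v(s')-v(s)=\gamma\,(u(s')-u(s))+\int\mu(dl)\int_s^{s'}(u(r+l)-u(r))\,dr\ \ge\ 0.\qquad\square$$

The next lemma is close in spirit to known monotonicity properties of the reversed hazard rate of birth and death passage times (Kijima [13]).

**Lemma 2.**

*Under H1 to H3, if $\tau$ is IFR, then $A_{xy}\in\mathcal C$ for all $x,y$.*

**Proof:**

Lemma 1 with $g=p(\cdot,y,y)$ gives $A_{yy}\in\mathcal C$. This function is bounded, and it is continuous by dominated convergence. By (3.2), $A_{xy}=\nu_{xy}\star A_{yy}$.

With $\ell$ as in (3.3), the function $\ell_j=\min(\ell,j)$ is nonincreasing and has a finite integral $c_j$. For $n>c_j$ consider the probability measure

$$\nu_{j,n}=\delta_{t_0}*\left[\left(1-\frac{c_j}{n}\right)\delta_0+\frac1n\,\ell_j(t)\,dt\right]^{*n}.$$

Applying lemma 1 $n$ times gives $\nu_{j,n}\star A_{yy}\in\mathcal C$. The Laplace transform of $\nu_{j,n}$ is

$$e^{-\lambda t_0}\left(1-\frac1n\int_0^\infty(1-e^{-\lambda t})\,\ell_j(t)\,dt\right)^n.$$

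So $\nu_{j,n}$ converges weakly to $\nu_{xy}$ when $n\to\infty$ and then $j\to\infty$. As $A_{yy}$ is bounded and continuous, $A_{xy}$ is an iterated pointwise limit of elements of $\mathcal C$. $\square$

**Lemma 3.**

*Under H1 to H3, if $\tau$ is IFR, then $G$ is totally positive of order two:*

$$G(x_1,y_1)G(x_2,y_2)\ \ge\ G(x_1,y_2)G(x_2,y_1)\qquad\text{for } x_1<x_2,\ y_1<y_2. \tag{3.5}$$

*The inequality is strict when $y_1=x_1$ and $y_2=x_2$.*

**Proof:**

Suppose first that $x_2\le y_1$. Let $A=A_{x_2y_1}$, $\alpha=\nu_{x_1x_2}$ and $\beta=\nu_{y_2y_1}$. By (3.2) and symmetry,

$$G(x_2,y_1)=A(0),\qquad G(x_1,y_1)=\int A\,d\alpha,\qquad G(x_2,y_2)=\int A\,d\beta,$$

$$G(x_1,y_2)=\iint A(s+t)\,\alpha(ds)\,\beta(dt).$$

Lemma 2 gives $A(0)A(s+t)\le A(s)A(t)$, and (3.5) follows by integration. The case $y_2\le x_1$ follows by symmetry.

Suppose next that $y_1=x_1$ and $y_2=x_2$. For $s>0$ we have $\bar F(s+t)\le\bar F(t)$, with strict inequality for $t$ in a set of positive measure. Hence $A_{yy}(s)<A_{yy}(0)$, and so

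$$G(x,y)=\int A_{yy}\,d\nu_{xy}<G(y,y)\qquad\text{for } x\ne y.$$

By symmetry, $G(x_1,x_2)^2<G(x_1,x_1)G(x_2,x_2)$.

In general, the logarithm of the ratio of the two sides of (3.5) is an additive function of the rectangle $[x_1,x_2]\times[y_1,y_2]$. Cut each side of the rectangle at those of the points $x_1,x_2,y_1,y_2$ that it contains. The two sides of each piece then either coincide or have disjoint interiors, so each piece falls under one of the previous cases. $\square$

The remaining lemmas serve to construct examples, and use only H3 on $\tau$. Given $\sigma$, let $Y$ solve $dY_t=\sigma(Y_t)dW_t$, and for bounded $\phi$ define

$$G^0\phi(x)=\int_0^\infty\bar F(t)\,E_x\phi(Y_t)\,dt.$$

**Lemma 4.**

*Let $\sigma$ satisfy H1 and let $\phi$ be continuous with compact support. Suppose that, for an odd $j$ and some $z_1<\dots<z_j$,*

$$\phi(x)\prod_{i=1}^j(z_i-x)\ge0\qquad\text{for all } x.$$

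*Given $\varepsilon>0$ and a finite set $\Gamma$, there are $\eta>0$ and a $C^\infty$ function $b$ such that $(b,\sigma)$ satisfies H1 and H2, the zeros of $b$ are exactly the $z_i$ and are simple, and*

$$\|b/\eta-\phi\|_\infty\le\varepsilon,\qquad |b_\tau/\eta-G^0\phi|\le\varepsilon\ \text{ on }\Gamma.$$

**Proof:**

Choose a smooth function $\chi$ equal to $1$ near $-\infty$ and to $-1$ near $+\infty$, whose zeros are the $z_i$ and are simple. We have $\phi\chi\ge0$, and $\phi$ vanishes at each $z_i$. So $\phi$ is a uniform limit of functions $\beta=\chi\cdot(g+\kappa)$, where $\kappa>0$ is a constant and $g\ge0$ is smooth with compact support. Fix such a $\beta$ with

$$\|\beta-\phi\|_\infty\le\min\left(\varepsilon,\frac{\varepsilon}{2E\tau}\right).$$

Then $\|G^0\beta-G^0\phi\|_\infty\le\varepsilon/2$.

Take $b=\eta\beta$. It has the required zeros and satisfies H1. It satisfies H2 because it equals $\mp\eta\kappa$ near $\pm\infty$.

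Start $X$ and $Y$ at the same point $x$, with the same Brownian motion. Gronwall's lemma gives $E|X_t-Y_t|^2\to0$ as $\eta\to0$. By (1.1) and dominated convergence, $b_\tau(x)/\eta\to G^0\beta(x)$. It remains to take $\eta$ small. $\square$

**Lemma 5.**

*Let $\psi$ be continuous with compact support, and set*

$$\Psi(y)=\int_0^\infty\bar F(t)\,\psi(y+t)\,dt. \tag{3.6}$$

*Given $\varepsilon>0$ and points $y_0,\dots,y_N$, there are a $C^\infty$ function $\sigma$ satisfying H1 and a decreasing homeomorphism $\Lambda:(0,\infty)\to\mathbb R$ such that $\phi=\psi\circ\Lambda$, extended by $0$ to $\mathbb R$, satisfies*

$$|G^0\phi(\Lambda^{-1}(y_i))-\Psi(y_i)|\le\varepsilon,\qquad 0\le i\le N.$$

**Proof:**

For $\omega>0$ let $V_t=x\exp(\omega W_t-\omega^2t/2)$, which solves $dV_t=\omega V_t\,dW_t$. With $\Lambda(x)=-2\omega^{-2}\log x$ we have

$$\Lambda(V_t)=\Lambda(x)+t-2W_t/\omega.$$

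For $x=\Lambda^{-1}(y_i)$ it follows that

$$\int_0^\infty\bar F(t)\,E\phi(V_t)\,dt=\int_0^\infty\bar F(t)\,E\psi(y_i+t-2W_t/\omega)\,dt\longrightarrow\Psi(y_i),\qquad\omega\to\infty.$$

Fix $\omega$ so that all these errors are at most $\varepsilon/2$.

Let $\sigma$ be smooth, satisfy H1, and equal $\omega x$ on $[1/R,R]$. Then $Y=V$ up to the exit time $T_R$ of $V$ from this interval. Replacing $V$ by $Y$ changes the left-hand side by at most

$$2\|\psi\|_\infty\int_0^\infty\bar F(t)\,P(T_R\le t)\,dt,$$

which tends to $0$ as $R\to\infty$. $\square$

When $\sigma=1$ we have $G^0\phi=k*\phi$, where

$$k(x)=\int_0^\infty\bar F(t)\,(2\pi t)^{-1/2}e^{-x^2/2t}\,dt.$$

The function $k$ is even, positive, continuous, integrable, and smooth away from $0$. On $(0,\infty)$ define $r=-k'/k$, which is positive, and $q=k''/k=r^2-r'$.

**Lemma 6.**

*We have $k(x)=k(0)-|x|+o(|x|)$ as $x\to0$. If $\tau$ is not exponential, there are $y_1,y_2>0$ with $r(y_1)<r(y_2)$ and $q(y_1)\ne q(y_2)$.*

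**Proof:**

The substitution $t=x^2s$ gives

$$\frac{k(0)-k(x)}{|x|}=\int_0^\infty\bar F(x^2s)\,\frac{1-e^{-1/(2s)}}{\sqrt{2\pi s}}\,ds.$$

Since $\bar F(0+)=1$, this tends to $\int_0^\infty(2\pi s)^{-1/2}(1-e^{-1/(2s)})\,ds=1$.

Suppose that $q$ is constant. As $k$ is positive and integrable, $k(x)=Ce^{-\gamma|x|}$ with $\gamma>0$. Taking Fourier transforms,

$$\int_0^\infty\bar F(t)\,e^{-t\xi^2/2}\,dt=\frac{2C\gamma}{\gamma^2+\xi^2}.$$

By uniqueness of Laplace transforms, $\tau$ is exponential.

So if $\tau$ is not exponential, $q$ is not constant, and neither is $r$. Take $y,y'$ with $q(y)\ne q(y')$. If $r(y)\ne r(y')$, this pair will do. Otherwise take $y''$ with $r(y'')\ne r(y)$. Then $q(y'')$ differs from one of $q(y),q(y')$, which gives a pair at which both $r$ and $q$ differ. Label the pair according to the values of $r$. $\square$

## 4. Proofs of theorems

### 4.1 Proof of theorem 1.

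By remark A there is a point $z$ with $b\ge0$ on $(-\infty,z]$ and $b\le0$ on $[z,\infty)$. Let $x_1<x_2$ and $R(y)=G(x_2,y)/G(x_1,y)$. By lemma 3, $R$ is nondecreasing and $R(x_1)<R(x_2)$. By (3.4),

$$b_\tau(x_2)-R(z)\,b_\tau(x_1)=\int\big(R(y)-R(z)\big)\,b(y)\,G(x_1,y)\,m(y)\,dy, \tag{4.1}$$

and the integrand is everywhere nonpositive.

At least one of the inequalities $R(x_1)<R(z)$ and $R(z)<R(x_2)$ holds. In the first case the integrand is negative at each $y<x_1$ where $b(y)>0$. In the second it is negative at each $y>x_2$ where $b(y)<0$. By remark A these sets have positive measure, so (4.1) is strictly negative. Since $R(z)>0$, we obtain

$$x_1<x_2\ \text{ and }\ b_\tau(x_1)\le0\quad\Longrightarrow\quad b_\tau(x_2)<0. \tag{4.2}$$

In particular $b_\tau$ is not identically zero, and by (3.1) it takes both signs. Continuity and (4.2) give the theorem. $\square$

### 4.2 Proof of theorem 2.

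We first construct a function $\psi$ with one sign change whose transform (3.6) has many.

Since $\tau$ is not IFR, there are $0\le s<s'$ and $a>0$ with

$$\bar F(s)\bar F(s'+a)>\bar F(s')\bar F(s+a).$$

By right continuity we may suppose that $s>0$. Let $\theta$ be a smooth probability density supported in $[0,\delta]$, and let $U(t)=\int\bar F(t+v)\theta(v)\,dv$. We fix $\delta<s'-s$ so small that $U$ satisfies the same strict inequality.

The function $U$ is smooth on $(0,\infty)$ and positive on $[0,s'+a]$. With $\rho=-U'/U$, the inequality reads

$$\int_0^a\big(\rho(s+t)-\rho(s'+t)\big)\,dt>0.$$

Hence there are $t_1>0$ and $t_2=t_1+s'-s$ such that $U(t_2)>0$ and

$$c:=\rho(t_1)-\rho(t_2)>0.$$

Fix an integer $n$ with $2n-1\ge N$, and let $\zeta(v)=(1-\cos2\pi v)1_{[0,n]}(v)$. For $0<\varepsilon<t_1/n$ set

$$\psi(y)=c\,\zeta(y/\varepsilon)+\frac{\theta(y-t_1)}{U(t_1)}-(1+cn\varepsilon)\,\frac{\theta(y-t_2)}{U(t_2)}.$$

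This function is continuous with compact support. It is nonnegative to the left of $t_2$ and nonpositive to the right. For $0\le u\le n$,

$$\Psi(\varepsilon u)=c\varepsilon\int_u^n\zeta(v)\,\bar F(\varepsilon(v-u))\,dv+\frac{U(t_1-\varepsilon u)}{U(t_1)}-(1+cn\varepsilon)\frac{U(t_2-\varepsilon u)}{U(t_2)}.$$

As $\varepsilon\to0$, the first term is $c\varepsilon\left(n-u+\frac{\sin2\pi u}{2\pi}\right)+o(\varepsilon)$, because $\bar F(0+)=1$. The other two terms add up to $c\varepsilon(u-n)+O(\varepsilon^2)$. Therefore

$$\Psi(\varepsilon u)=\frac{c\varepsilon}{2\pi}\sin2\pi u+o(\varepsilon).$$

For small $\varepsilon$, $\Psi$ alternates in sign at the $2n$ points $\varepsilon u$ with $u=\frac14,\frac34,\dots,n-\frac14$.

Fix such an $\varepsilon$, and apply lemma 5 to $-\psi$ at these points with a small enough tolerance. We obtain $\sigma$ and $\phi=-\psi\circ\Lambda$ such that $G^0\phi$ alternates in sign at $2n$ points. Since $\Lambda$ is decreasing, $\phi(x)(z_1-x)\ge0$ with $z_1=\Lambda^{-1}(t_2)$. Lemma 4 with $j=1$ gives the required drift. $\square$

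### 4.3 Proof of theorem 3.

(i) If $\tau$ has rate $\lambda$, then $b_\tau(x)=E_x\int_0^\infty e^{-\lambda t}b(X_t)\,dt$. Let $I$ be a connected component of $\{b_\tau\ne0\}$ and let $T$ be the exit time from $I$. Since $b_\tau(X_T)=0$ when $T<\infty$, the strong Markov property gives

$$b_\tau(x)=E_x\int_0^Te^{-\lambda t}b(X_t)\,dt,\qquad x\in I.$$

So $b$ takes the sign of $b_\tau$ somewhere in $I$. Points at which $b_\tau$ alternates in sign lie in distinct components, and hence $S(b_\tau)\le S(b)$.

(ii) The idea is to produce a double zero with three point masses, and then to split it using the corner of $k$ at the origin.

For $y\ne0$ let $e_y(x)=k(x-y)/k(y)$. As $x\to0$,

$$e_y(x)=1+\operatorname{sgn}(y)\,r(|y|)\,x+\tfrac12q(|y|)\,x^2+O(x^3).$$

Take $y_1,y_2$ from lemma 6, and set

$$\alpha=\frac{2r(y_1)}{r(y_1)+r(y_2)}\in(0,1),\qquad w=(1-\alpha)\,e_{-y_1}-e_{y_1}+\alpha\,e_{y_2}.$$

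The constant and linear terms cancel, so that

$$w(x)=cx^2+O(x^3),\qquad c=\tfrac{\alpha}{2}\big(q(y_2)-q(y_1)\big)\ne0.$$

Also $e=\frac12(e_{-y_1}+e_{y_1})$ satisfies $e(x)=1+O(x^2)$.

Fix an integer $n$ with $4n\ge N$, and define

$$w_\varepsilon(x)=w(x)+c\varepsilon\sum_{i=-n}^nk(x-\varepsilon i)+\kappa_\varepsilon\,e(x),$$

where

$$\kappa_\varepsilon=-c\varepsilon(2n+1)k(0)+c\varepsilon^2\left(n^2+n+\tfrac18\right).$$

By the expansion of $k$ in lemma 6, for each fixed $u$,

$$\lim_{\varepsilon\to0}\frac{w_\varepsilon(\varepsilon u)}{c\,\varepsilon^2}=u^2-\sum_{i=-n}^n|u-i|+n^2+n+\frac18. \tag{4.3}$$

At an integer $u\in[-n,n]$ the sum equals $u^2+n^2+n$. It is affine between consecutive integers, so at a half-integer $u\in[-n,n]$ it equals $u^2+n^2+n+\frac14$. The limit (4.3) is therefore $\frac18$ at the integers of $[-n,n]$ and $-\frac18$ at the half-integers. For small $\varepsilon$, $w_\varepsilon$ alternates in sign at $4n+1$ points.

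Now $w_\varepsilon=k*\mu_\varepsilon$, where $\mu_\varepsilon$ is a finite combination of point masses. For small $\varepsilon$, the masses at $-y_1$ and $y_2$ are positive and the mass at $y_1$ is negative. The remaining masses lie near $0$ and all have the sign of $c$. From left to right, the signs of these four groups are

$$(+,\pm,-,+)\ \text{ if } y_1<y_2,\qquad(+,\pm,+,-)\ \text{ if } y_2<y_1.$$

Each of these sequences starts with $+$ and changes sign at most three times. So there are $z_1<z_2<z_3$ such that the mass at each atom $y$ has the sign of $\prod_i(z_i-y)$. Any $z_i$ that is not needed is placed to the right of all the atoms.

Fix $\varepsilon$, and replace each point mass by a narrow continuous bump of the same sign and total mass. This gives a function $\phi$ satisfying the hypothesis of lemma 4 with $j=3$. Since $k$ is continuous, $G^0\phi=k*\phi$ still alternates in sign at the $4n+1$ points if the bumps are narrow enough. Lemma 4 with $\sigma=1$ gives the required drift. $\square$

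### 4.4 Proof of theorem 4.

Here (3.6) is the moving integral $\Psi(y)=\int_y^{y+\Delta}\psi$. Divide $[0,\Delta/3]$ into $N$ equal cells, numbered from $1$ to $N$. Define a step function $\psi$ as follows:

- $\psi=1$ on the odd cells and on the translates by $\Delta$ of the even cells;
- $\psi=-\frac14\left(1-\frac1N\right)$ on $(\Delta/3,\Delta)$;
- $\psi=0$ elsewhere.

Then

$$\Psi(0)=\frac\Delta6-\frac\Delta6\left(1-\frac1N\right)=\frac{\Delta}{6N}.$$

The derivative $\Psi'(y)=\psi(y+\Delta)-\psi(y)$ equals $-1$ in the odd cells and $1$ in the even cells. Hence

$$\Psi\left(\frac{i\Delta}{3N}\right)=(-1)^i\frac{\Delta}{6N},\qquad0\le i\le N.$$

Multiply $\psi$ by a continuous cutoff with values in $[0,1]$ that vanishes at its jumps. This can be done so as to change $\Psi$ uniformly by at most $\varepsilon$. The new $\psi$ is continuous and bounded by $1$, and its successive signs are $+,-,+$. The same is then true of the function $\phi=\psi\circ\Lambda$ given by lemma 5 for the points $i\Delta/(3N)$.

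Lemma 4 applies with $j=3$, the point $z_3$ being placed to the right of the support of $\phi$. It gives a drift with $\|b\|_\infty\le\eta(1+\varepsilon)$, and $N+1$ ordered points at which $b_\Delta/\eta$ is within $3\varepsilon$ of the alternating values $\pm\Delta/(6N)$. The theorem follows by taking $\varepsilon$ small. $\square$

### 4.5 Proof of corollary.

The chain $(Z_i)$ is stationary with a positive transition density, so it is ergodic, and $E|Z_1-Z_0|<\infty$. By the ergodic theorem, for each $x$,

$$b_{\tau,n}(x)\xrightarrow{a.s.}b_\tau^h(x):=\frac{\int K\left(\frac{y-x}{h}\right)b_\tau(y)f(y)\,dy}{\int K\left(\frac{y-x}{h}\right)f(y)\,dy},\qquad n\to\infty.$$

(i) We use the fact that Gaussian smoothing creates no sign changes, as do Silverman [16] and Chaudhuri and Marron [4]. For $x_1<x_2$, the ratio $K\left(\frac{y-x_2}{h}\right)/K\left(\frac{y-x_1}{h}\right)$ is strictly increasing in $y$. By theorem 1, $b_\tau f$ is positive to the left of $x_\tau$ and negative to the right. The computation (4.1), with $z=x_\tau$, shows that (4.2) holds for $b_\tau^h$.

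Thus, for each pair $x_1<x_2$ of grid points, $b_\tau^h(x_1)>0$ or $b_\tau^h(x_2)<0$. Almost surely, for all large $n$, no such pair satisfies $b_{\tau,n}(x_1)<0<b_{\tau,n}(x_2)$. This excludes two sign changes on the grid.

(ii) Take as grid $N+1$ points at which $b_\tau$ alternates in sign. The functions $f$ and $b_\tau f$ are continuous and integrable, and $f>0$. So $b_\tau^h\to b_\tau$ pointwise as $h\to0$. For small $h$ the signs of $b_\tau^h$ alternate on the grid, and almost surely so do those of $b_{\tau,n}$ for all large $n$. $\square$
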